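# BEYOND CERTIFIED DESCENT: THE EXPONENTIAL PRICE OF SAFETY IN BYZANTINE MULTI-OBJECTIVE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Certified common descent prevents a Byzantine client from increasing an honest objective. We ask whether it can also prevent that client from choosing which Pareto point is reached. For smooth convex objectives, we show that the two protections conflict. Let $\kappa=LD^2/\varepsilon$, where $L$ is the smoothness, $D$ the problem radius and $\varepsilon$ the accuracy. With $\sqrt\kappa$ objectives, every deterministic method that approaches the Pareto set without increasing any objective can be hijacked by one client whose reports are within $\exp(-\widetilde\Omega(\sqrt\kappa))\,\varepsilon/D$ of all honest reports. That client controls a constant fraction of the largest improvement available to any task. The bound allows arbitrary aggregation, memory and computation, and it extends to randomized methods with concentrated outcomes. A new certified method matches the exponent $\sqrt\kappa$ up to logarithmic factors. Inverse-polynomial errors become tolerable if intermediate models may be unsafe, or if the final trade-off may depend on a random seed.

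## 1 INTRODUCTION

A multi-objective problem usually has many Pareto-optimal solutions, and the choice among them determines which tasks benefit from training. The multiple-gradient descent algorithm (MGDA) makes this choice implicitly, by following directions that improve all tasks (Fliege & Svaiter, 2000; Désidéri, 2012).

Anonymous (2027) identifies three Byzantine attacks on distributed MGDA: reversing the descent direction, faking stationarity, and hijacking the task weights. The method of that paper, CR-MGDA, answers the first two with certificates built from task-wise error radii. The certificates do not say whether the attacker influences the final trade-off. A run can be safe at every round and still end at a Pareto point that the attacker prefers.

One might expect small radii to settle this question. For a single smooth convex objective, adversarial gradient errors move the output of gradient descent only in proportion to their size (Ahn et al., 2022). We show that this fails for several objectives, and that the safety requirement is the cause. Once a loss has fallen, a safe method may never raise it again. Suitably chosen convex objectives use this irreversibility to make any safe method iterate a chaotic map.

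Our contributions are as follows.

- **A lower bound for all safe methods.** With $S$ objectives, no safe method has an outcome determined by the honest data unless the heterogeneity is exponentially small in $\min\{S,\sqrt\kappa/\log\kappa\}$ (Theorem 3.4). One nonadaptive Byzantine client suffices, and the hard objectives are strongly convex.
- **A matching upper bound.** A deterministic certified method with a slowly updated reference direction tolerates relative errors $\exp(-\widetilde O(\sqrt\kappa))$ (Theorem 4.1).
- **Two ways around the barrier.** After random rounding of the Gram matrix, with high probability no attack changes any MGDA weight (Theorem 4.2). Alternatively, a deterministic method can give up safety at intermediate rounds (Proposition 4.3). Both tolerate inverse-polynomial errors.

## 2 RELATED WORK

**Multi-objective learning.** Peitz & Dellnitz (2018) and Anonymous (2027) certify common descent from inexact gradients. The MGDA direction is in general only Hölder continuous (Svaiter, 2018; Huang & Chen, 2026). Closest to our question, Chen et al. (2024) find a trade-off between conflict avoidance and stability for particular dynamic-weighting algorithms. These results leave open whether a better descent rule is stable. Our lower bound covers every rule.

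**Byzantine robustness and reproducibility.** Standard Byzantine lower bounds give optimization errors polynomial in the heterogeneity (Karimireddy et al., 2022). The optimal reproducibility bounds for smooth convex and convex-concave problems are also polynomial (Ahn et al., 2022; Zhang et al., 2023). Attia & Koren (2021) prove exponential instability for one algorithm, Nesterov's method. Here it is forced on every method by the requirement of common descent.

**Techniques.** We hide directions by a random rotation (Woodworth & Srebro, 2016), smooth locally (Guzmán & Nemirovski, 2015), and count oscillations of an iterated tent map, as in Telgarsky (2016). Changing one client at a time is a standard indistinguishability argument. The upper bounds use the perceptron potential (Novikoff, 1962), the Alekseev–Gröbner perturbation argument, and randomly shifted rounding (Saks & Zhou, 1999; Impagliazzo et al., 2022). The new ingredients are the locking objectives of Section 3.2 and the sensitivity estimate of Lemma C.1.

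## 3 THE LIMITS OF CERTIFIED DESCENT

We state the model and then the lower bound, which is proved in Appendix B. Throughout, $C$ denotes a sufficiently large absolute constant.

### 3.1 Problem Formulation

There are $N\ge3$ equally weighted clients, each holding all $S$ tasks. One client, unknown to the server, is Byzantine. An *instance* specifies the honest clients and their local objectives $f_{s,i}:\mathbb R^d\to\mathbb R$. Let $f_s$ be the honest average and $F=(f_1,\dots,f_S)$.

**Assumption 3.1 (Smooth convex objectives).** *Each $f_s$ is convex and $L$-smooth, with $\|\nabla f_s(0)\|\le LD$. Every $x$ with $F(x)\le F(0)$ has $\|x\|\le D$.*

**Assumption 3.2 (Bounded heterogeneity).** *$\|\nabla f_{s,i}(x)-\nabla f_s(x)\|\le\zeta$ for all $x$, $s$ and honest $i$.*

**Methods and attacks.** The server broadcasts $x^0=0,x^1,\dots,x^T$ and outputs $x^T$. Honest clients report their exact gradients at each broadcast point. A *method* computes $x^{t+1}$ as any measurable function of a random seed and all reports so far. An *attack* is any rule for the Byzantine reports. It may depend on the history and the seed.

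The task-wise geometric median gives estimates $\widehat G=[\hat g_1,\dots,\hat g_S]$ with

$$\|\hat g_s-\nabla f_s(x^t)\|\le r, \tag{1}$$

where $r\le4\zeta$ (Anonymous, 2027, Lemma 3.5). Our upper bounds use only (1), so they apply under any task-wise honest majority.

**Accuracy.** We use the Pareto gap of Tanabe et al. (2024),

$$U(x):=\sup_y\min_s\,[f_s(x)-f_s(y)]\ge0.$$

Convexity gives $U(0)\le LD^2$. It also gives $U(x)\le2D\,\Psi(x)$ whenever $F(x)\le F(0)$, where $\Psi(x)=\min_{\lambda\in\Delta_S}\|\sum_s\lambda_s\nabla f_s(x)\|$ is the stationarity gap. For a target accuracy $\varepsilon$, set $\kappa:=LD^2/\varepsilon$ and assume $\kappa\ge100$.

**Definition 3.3.** *A method is*

- ***$\delta$-safe** if, for every instance and attack, almost surely $f_s(x^{t'})\le f_s(x^t)+\delta$ for all $s$ and $t\le t'$;*
- ***$\varepsilon$-efficient** if, for every instance and attack, almost surely $U(x^T)\le\varepsilon$;*
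- ***$\theta$-predictable** if every instance has a vector $\bar F$ such that, under every attack, $\|F(x^T)-\bar F\|_\infty\le\theta$ with probability at least $2/3$.*

Predictability does not prescribe a trade-off. It asks only that the honest data determine one.

### 3.2 Hijacking Every Safe Method

**Theorem 3.4 (Exponential hijacking).** *Let $K:=\min\{S,\sqrt\kappa/\log\kappa\}\ge C$. Suppose that $d\ge\kappa^2\log(T+2)$ and*

$$Ne^{-K/C}\le \zeta D/\varepsilon\le1.$$

*There is $\theta\ge\varepsilon$ such that no method is simultaneously $(\varepsilon/\kappa)$-safe, $\varepsilon$-efficient and $\theta$-predictable. This remains true when attention is restricted to instances and attacks with the following properties:*

1. *$f_s(0)-\inf f_s\le C\theta$ for every task.*
2. *Every local objective is $L$-smooth and $(L/\kappa^2)$-strongly convex.*
3. *The Byzantine client reports the exact gradients of fixed objectives of this kind, and its reports are within $\zeta$ of every honest report.*

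For a deterministic method, the proof gives one honest instance and two nearly identical datasets for the Byzantine client. Switching between them changes a final honest loss by more than $\theta$. By property 1, this is a constant fraction of the most that any task could gain.

The slack $\varepsilon/\kappa$ admits methods that are only nearly monotone. For example, inequality (19) of Anonymous (2027) shows that CR-MGDA, with the step size $\eta$ analyzed there and regularization $\gamma$, is $\eta T(r^2+\gamma/8)$-safe.

**Locking objectives.** Let $c$ be a coordinate that an efficient method must increase, which we call the clock. Let $z=c-\langle u,x\rangle$ for a hidden direction $u$, and consider

$$\phi^+=\max\{a,\ z\},\qquad \phi^-=\max\{a-2c,\ -z\}.$$

While $c<a$, neither gradient reveals $u$, so $z\approx c$. When the clock reaches $a$, the two values are $a$ and $-a$. From then on, safety forces both $z\le a$ and $-z\le-a$.

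The target $a$ may be any convex function of a previously locked variable. Thus convex objectives enforce the nonconvex recursion $z_{j+1}\approx\frac74|z_j|-1$. The final loss then oscillates exponentially many times along a path of instances. A chain of single-client changes along that path is too short to follow the oscillations.

## 4 HIJACK-RESISTANT DESCENT

We show that the exponent is optimal, and that the barrier disappears when either safety or predictability is relaxed. The algorithms are in Appendix A and the proofs in Appendix C.

### 4.1 Deterministic Certified Descent

MGDA recomputes its direction from scratch at every round. We instead keep a reference direction $w$ and correct it just enough to obtain common descent. For $G=[g_1,\dots,g_S]$, define

$$\Phi(G,w):=\min_v\Big\{\tfrac12\|v-w\|^2+\sum_s e^{-\langle g_s,v\rangle}\Big\}, \tag{2}$$

and let $v(G,w)$ be the minimizer. A small value of $\Phi$ certifies descent along $-v$. Algorithm 1 follows $-v$ with $w$ frozen until $\Phi$ plus the elapsed time reaches $\kappa^{-1/2}$, and then updates $w$. We call this stretch a *leg*.

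**Theorem 4.1 (Matching upper bound).** *Let $\Lambda:=\log(4S\kappa)$ and $\rho:=\exp(-C\sqrt\kappa\,\Lambda^5)$. Suppose Assumption 3.1 and (1) hold with $rD/\varepsilon\le\rho$. In every dimension, Algorithm 1 is $0$-safe, $\varepsilon$-efficient and $\varepsilon$-predictable. It uses at most $\rho^{-2}$ rounds, and its outputs under any two attacks are within $\sqrt\rho\,D$ of each other.*

The reason is that curvature which amplifies errors also increases $\Phi$, and so ends the leg. Each leg therefore amplifies errors only polynomially, and $\widetilde O(\sqrt\kappa)$ legs suffice.

Suppose $S\ge\sqrt\kappa$ and that $S$ and $N$ are at most polynomial in $\kappa$. Let $\zeta^\star$ be the supremum of the heterogeneities at which $0$-safety, $\varepsilon$-efficiency and $\varepsilon$-predictability can coexist in all dimensions, with a round budget independent of the dimension. Theorems 3.4 and 4.1 give

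$$\zeta^\star=\frac{\varepsilon}{D}\exp\big(-\widetilde\Theta(\sqrt\kappa)\big).$$

### 4.2 Polynomial Error Tolerance

**Dependence on a seed.** Algorithm 2 is regularized MGDA applied to a randomly rounded Gram matrix.

**Theorem 4.2 (Weights that no attack can change).** *Suppose Assumption 3.1 and (1) hold with $\rho:=rD/\varepsilon\le1/100$. Algorithm 2 is $0$-safe and $\varepsilon$-efficient, and stops within $40\kappa$ rounds. For each instance, with probability at least $1-C(S\kappa)^3\rho$ over the seed, the following holds for all attacks simultaneously. Every task weight equals that of the exact-gradient run with the same seed, and the two outputs are within $40\rho D$.*

The seed may be public, provided that it is independent of the honest data. Theorem 3.4 shows that, at this error level, the outcome must sometimes depend substantially on the seed.

**Unsafe intermediate models.** The next statement follows by smoothing the egalitarian objective (Kalai, 1977; Nesterov, 2005). It shows that safety at every round is responsible for the exponential cost.

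**Proposition 4.3 (Predictability without safety).** *Suppose Assumption 3.1 and (1) hold with $rD/\varepsilon\le1/(C\kappa^2\log 2S)$. Some deterministic method is $\varepsilon$-efficient and $\varepsilon$-predictable, and its output satisfies $f_s(x^T)\le f_s(0)+\varepsilon$ for every $s$.*

## 5 CONCLUSION

In the worst case, unless gradient errors are exponentially small in $\sqrt\kappa$, the trade-off reached by safe descent is decided by the attacker or by the method's own randomness. Random rounding removes the attacker's influence.

These results are asymptotic. The constants in the lower bound are large, and Algorithm 1 takes exponentially many small steps. Three questions remain open: the threshold for a fixed number of objectives, whether Theorem 4.1 holds with polynomially many rounds, and the threshold when the model must follow a continuous monotone path but gradients may be queried anywhere.

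## A ALGORITHM OVERVIEW

Both algorithms are written in units where $D=\varepsilon=1$, so that $L=\kappa$. Both start at $x=0$.

**Algorithm 1 (Lazy certified descent).** Set $a=\kappa^{-1/2}$, with $\Lambda$ and $\rho$ as in Theorem 4.1. For $i=\lceil\log_2\kappa\rceil,\dots,0$, run a *phase*: divide the original objectives by $2^i$, set $w=0$, and perform $\lceil31\Lambda^3/a\rceil$ legs. Each leg starts with $\tau=0$ and repeats the following steps.

1. Broadcast $x$ and obtain $\widehat G$ for the scaled objectives.
2. If $\Phi(\widehat G,w)+\tau\ge a$, replace $w$ by the projection of $v(\widehat G,w)$ onto the ball $\{\|w\|\le2\Lambda\}$ and end the leg.
3. Otherwise set $x\leftarrow x-\rho\,v(\widehat G,w)$ and $\tau\leftarrow\tau+\rho$.

**Algorithm 2 (Rounded MGDA).** Set $h=1/(300S)$. The seed is a sequence of independent uniform variables $\xi_t\in[0,h)$. Round $t$ is as follows.

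1. Broadcast $x$ and obtain $\widehat G$. Round each entry of $\widehat G^\top\widehat G$ down to the grid $\xi_t+h\mathbb Z$, and add $2ShI$ to obtain $Q$.
2. Compute $\lambda=\arg\min_{\lambda\in\Delta_S}\lambda^\top Q\lambda$ and $m=\lambda^\top Q\lambda$.
3. If $m\le1/8$, stop. Otherwise set $x\leftarrow x-\widehat G\lambda/\kappa$.

## B PROOFS AND DERIVATIONS FOR SECTION 3.2

### B.1 Construction of the Instances

**Parameters.** Let $k=2^\ell$ be the largest power of two not exceeding $10^{-9}K$. Set $\sigma=10^{-5}/\ell$ and $n=k+\ell$. Rescale the variable and the objectives so that

$$D=1000k^{3/2},\qquad\varepsilon=\sigma k.$$

This leaves $\kappa$ and $\zeta D/\varepsilon$ unchanged. Since $k^2\ell^2\le10^{-18}\kappa$, we have $\kappa\ge11\cdot10^6k^2/\sigma^2$. Hence $L\ge11/\sigma$ and $\varepsilon/\kappa\le\sigma^2$. Set $\theta=k/200\ge\varepsilon$, and fix a $\sigma^2$-safe, $\varepsilon$-efficient method.

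**Layers.** Let $u_0,\dots,u_n$ be orthonormal vectors, to be chosen in Lemma B.2, and let $c(x)=\langle u_0,x\rangle$. Fix $J\in[k]$ and $p\in[-3/4,3/4]$. For $1\le j\le J+\ell$, define

$$w_j=2^{(j-J)_+},\qquad o_j=5\sum_{i\le j}w_i,\qquad c_j=\frac{c-o_j}{w_j},\qquad z_j=c_j-\frac{\langle u_j,x\rangle}{w_j}.$$

Then $o_j+w_j\le16k$, and for $j\ge2$,

$$c_j=(w_{j-1}/w_j)\,c_{j-1}-5. \tag{3}$$

Let $V(z)=\frac74|z|-1$. Put $V_j=V$ for $j\le J$ and $V_j(z)=\max\{z,-1\}$ for $j>J$. Thus the first $J$ layers iterate the tent map, and the next $\ell$ copy the result at doubling scales. The targets are $a_1=p$ and $a_j=V_j(z_{j-1})$. Each is convex, $\frac52$-Lipschitz and at least $-1$. Set

$$\phi_j^+=w_j\max\{-10(c_j+2),\ a_j,\ z_j\},\qquad \phi_j^-=w_j\max\{-10(c_j+2),\ a_j-2c_j,\ -z_j\}.$$

For $J+\ell<j\le n$, set $\phi_j^\pm=-10c$. All these functions are convex and $10$-Lipschitz. They are nonincreasing along $\bar u=u_0+\dots+u_n$, because this direction raises $c$ and fixes every $z_j$.

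**Smoothing.** For a convex $10$-Lipschitz $\phi$, let

$$\tilde\phi(x)=\min_y\{\phi(y)+5\|y-x\|^2/\sigma\}.$$

This Moreau envelope is convex, $10$-Lipschitz and $(10/\sigma)$-smooth, and satisfies $\phi-5\sigma\le\tilde\phi\le\phi$. It inherits monotonicity along $\bar u$. The minimizer $y$ lies within $\sigma$ of $x$ and determines the gradient. Therefore $\nabla\tilde\phi(x)$ depends only on the restriction of $\phi$ to the closed ball $B(x,\sigma)$.

**Objectives.** Let

$$q(x)=\sigma^2\|x\|^2/D^2-\sigma c(x)+(c(x)-20k)_+^2.$$

The vector $F^{J,p}$ consists of

$$q,\qquad q+21\sigma k\|x\|^2/D^2,\qquad q+\tilde\phi_j^\pm\quad(j\in[n]),$$

padded to length $S$ with copies of $q$. Each component is $L$-smooth and is strongly convex with modulus $2\sigma^2/D^2\ge L/\kappa^2$. Its gradient at $0$ has norm at most $11$.

Since $q\ge-20\sigma k-\sigma^2/4$, the second component is at most $\sigma^2$ only if $\|x\|\le D$. Thus Assumption 3.1 holds for every convex combination of the vectors $F^{J,p}$.

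**Client profiles.** Divide $[-3/4,3/4]$ into cells $[p,p+\sigma]$. Within a cell, client $i$ holds $(1-\alpha_i)F^{J,p}+\alpha_iF^{J,p+\sigma}$. Start in the first cell with all $\alpha_i=0$. Visit the clients cyclically, raising one $\alpha_i$ at a time by $1/\lceil20/\zeta\rceil$. When all reach $1$, continue in the next cell.

This gives profiles $0,\dots,M$. Since $1\ge\zeta\ge Ne^{-K/C}\sigma/(1000\sqrt k)$ and $k\ge K/(2\cdot10^9)$, for large $C$ we have

$$M=\frac{3N}{2\sigma}\Big\lceil\frac{20}\zeta\Big\rceil\le\frac{31500\sqrt k}{\sigma^2}\,e^{K/C}<2^{k/2-1}. \tag{4}$$

Profiles $m-1$ and $m$ differ at one client. Declare that client Byzantine, and call the resulting instance $I_{J,m}$. At any point, all gradients of a task in these two profiles are within $\zeta$ of each other. This gives Assumption 3.2 and property 3.

For $m\in[M]$, *run $(J,m)$* is the run in which all clients report profile $m$. It is an attack on $I_{J,m}$ and, if $m<M$, also an attack on $I_{J,m+1}$. When analyzing this run, $p$ denotes the left endpoint of the cell of $I_{J,m}$.

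### B.2 The Clock Advances in Small Steps

**Lemma B.1.** *Almost surely, every run satisfies:*

1. *$\|x^t\|\le D$ for all $t$.*
2. *$16k<c(x^T)\le21k$.*
3. *If $t\ge1$ and $\bar c:=\max_{t'<t}c(x^{t'})<20k$, then $c(x^t)\le\bar c+2\sigma$.*

*Proof.* Safety for the second objective gives part 1. Safety for the first gives $q(x^T)\le\sigma^2$, and hence $c(x^T)\le21k$.

Suppose $c(x^T)\le16k$, and let $y=x^T+4k\bar u$. Then $c(y)\le20k$ and $\|y-x^T\|\le0.006D$, so $\|y\|^2-\|x^T\|^2\le D^2/80$. Every objective is therefore smaller at $y$ by at least $4\sigma k-22\sigma k/80>\varepsilon$. This contradicts efficiency and proves part 2.

For part 3, take a rational $\hat c\in[0,20k]$ and replace $20k$ by $\hat c$ in $q$, for all clients. This only increases $q$ and does not change $q(0)$, so the modified instance is admissible. Almost surely, the method is safe on all these countably many instances.

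If $\hat c>\bar c$, all reports before round $t$ are unchanged, so the method still broadcasts $x^t$. Apply safety for the first objective between the iterate attaining $\bar c$ and $x^t$:

$$(c(x^t)-\hat c)_+^2-\sigma\,(c(x^t)-\bar c)\le2\sigma^2.$$

Letting $\hat c\downarrow\bar c$ gives $c(x^t)-\bar c\le2\sigma$. □

### B.3 Later Directions Remain Hidden

For $j\le J+\ell$, call $x$ *early for $j$* if

$$c_j(x)\le\min\{a_j(x),1\}-6\sigma.$$

Let $t_j$ be the first round whose iterate is not early for $j$. It exists by Lemma B.1(2), and $t_j\ge1$ because $c_j(0)\le-5$.

The *$j$-truncation* of a profile makes two changes before smoothing. It deletes the pieces $\pm z_j$ from $\phi_j^\pm$, and it replaces every later $\phi_i^\pm$ by its first, linear piece. Its gradients depend only on $u_0,\dots,u_{j-1}$.

**Lemma B.2.** *The vectors $u_i$ can be fixed so that the following holds on an event $\mathcal E$ of probability at least $3/4$. For every run $(J,m)$ and every $j\le J+\ell$, the iterates $x^0,\dots,x^{t_j}$ equal those produced with the same seed on the $j$-truncation. Moreover, $|\langle u_j,x^{t_j}\rangle|\le\sigma$.*

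*Proof.* **Agreement of the reports.** Let $x$ be early for $j$, with $|\langle u_i,x\rangle|\le\sigma$ for all $i\ge j$. On $B(x,\sigma)$ we have

$$|z_i-c_i|\le2\sigma\quad(i\ge j),\qquad c_j\le1,\qquad c_j+2\sigma\le a_j.$$

Hence $z_j\le a_j$ and $-z_j\le a_j-2c_j$ on this ball. The same holds with $p+\sigma$ in place of $p$.

For $j<i\le J+\ell$, equation (3) gives $\lambda:=-c_i\ge4$. If $i\le J$, then $|c_{i-1}|=|5-\lambda|\le\lambda$, so $a_i\le2\lambda$. If $i>J$, then $a_i\le1+2\sigma\le2\lambda$. The second and third pieces of layer $i$ are thus at most $4\lambda\le10(\lambda-2)$, which is the first piece. So truncation changes no report at $x$.

**Choice of the directions.** Draw $(u_0,\dots,u_n)$ uniformly among orthonormal frames. Conditional on the seed and $u_0,\dots,u_{j-1}$, each iterate $y$ of a $j$-truncated run is fixed. Each $u_i$ with $i\ge j$ is uniform on the unit sphere of a $(d-j)$-dimensional subspace. The spherical cap bound (Ball, 1997, Lemma 2.2) gives

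$$\Pr\big(|\langle u_i,y\rangle|>\sigma\|y\|/D\big)\le2e^{-(d-n)\sigma^2/(2D^2)}\le2(T+2)^{-10k}.$$

The last step uses $D^2/\sigma^2\le\kappa k/11$ and $d\ge\kappa^2\log(T+2)$.

There are at most $kMn^2(T+1)$ choices of $(J,m,j,i,t)$. By (4), the probability that any of these events occurs is at most $1/4$. By Fubini's theorem, we can fix a frame for which none occurs with probability at least $3/4$ over the seed. Let $\mathcal E$ be this event, intersected with that of Lemma B.1.

**Induction.** On $\mathcal E$, suppose the true and truncated runs agree through round $t$. Since $\|x^t\|\le D$, we have $|\langle u_i,x^t\rangle|\le\sigma$ for all $i\ge j$. If $t<t_j$, the reports at $x^t$ agree, and so do the next iterates. □

The origin is early for $1$, so the calculation above shows that every layer $i>1$ equals its linear piece at $0$. The same is immediate for layer $1$. Hence $\tilde\phi_j^\pm(x)-\tilde\phi_j^\pm(0)\ge-10c(x)-5\sigma$. Adding $q$ and minimizing over $c$ gives $f_s(0)-\inf f_s\le230k$, which is property 1.

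### B.4 Safety Locks Each Layer

Let $b_j=c_j(x^{t_j})$ and $f^\star=q+\tilde\phi^+_{J+\ell}$. For fixed $J$, the objective $f^\star$ is the same for all clients and profiles.

**Lemma B.3.** *On $\mathcal E$, every run $(J,m)$ satisfies*

$$|b_1-p|\le6\sigma,\qquad|b_j-V_j(b_{j-1})|\le61\sigma\quad(2\le j\le J+\ell),\qquad|f^\star(x^T)/k-b_J|\le124\ell\sigma.$$

*Proof.* The definition of $t_j$ and Lemma B.1(3) give $-1-6\sigma<b_j\le1$ and $|b_1-p|\le6\sigma$.

**Locking.** Suppose $a_j(x^{t_j})\le1$, which holds for $j=1$. We claim that for every $t\ge t_j$ with $c_j(x^t)\le16$,

$$\phi_j^\pm(x^t)/w_j\le\pm b_j+31\sigma,\qquad\text{and hence}\qquad|z_j(x^t)-b_j|\le31\sigma. \tag{5}$$

At $x^{t_j}$ we have $a_j<b_j+6\sigma$, $|z_j-b_j|\le\sigma$ and $-10(c_j+2)\le-9$. Thus $\phi_j^\pm(x^{t_j})/w_j\le\pm b_j+6\sigma$.

The corresponding honest objective lies between $q+\phi_j^\pm-5\sigma$ and $q+\phi_j^\pm+\sigma$. The last $\sigma$ accounts for mixing $p$ with $p+\sigma$. Also $q(x^{t_j})-q(x^t)\le\sigma^2+18\sigma w_j$. Safety therefore gives

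$$\phi_j^\pm(x^t)\le\phi_j^\pm(x^{t_j})+6\sigma+2\sigma^2+18\sigma w_j\le\phi_j^\pm(x^{t_j})+25\sigma w_j,$$

which proves (5).

**Passing to the next layer.** Let $j\ge2$, and assume (5) and the recursion for all earlier layers. By (3), $c_j(x^t)\le-4$ for $t\le t_{j-1}$, so $t_j>t_{j-1}$. For $t_{j-1}\le t\le t_j$, we have $c_j(x^t)\le1$ and thus $c_{j-1}(x^t)\le12$. Applying (5) to layer $j-1$ gives

$$|a_j(x^t)-V_j(b_{j-1})|\le55\sigma\qquad(t_{j-1}\le t\le t_j).$$

If $j\le J$, then $V_j(b_{j-1})\le\frac34+11\sigma$. If $j>J$, then $b_J\le\frac34+72\sigma$, and each earlier copying layer changes $b$ by at most $67\sigma$. In both cases $V_j(b_{j-1})\le0.8$. Therefore $a_j\le1$ on these rounds, and (5) holds for layer $j$.

Since $x^{t_j}$ is not early, $b_j>V_j(b_{j-1})-61\sigma$. All earlier iterates have $c_j\le V_j(b_{j-1})+49\sigma$. Lemma B.1(3) then gives $b_j\le V_j(b_{j-1})+51\sigma$, which completes the induction.

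**Reading the result.** For $j=J+\ell$, we have $w_j=k$ and $o_j\ge5k$, so $c_j(x^T)\le16$. By (5) and $\phi_j^+\ge kz_j$, the value $\phi_j^+(x^T)/k$ is within $31\sigma$ of $b_j$. In addition, $|q(x^T)|/k\le21\sigma$, smoothing costs at most $5\sigma$, and $|b_j-b_J|\le67\ell\sigma$. These errors sum to at most $124\ell\sigma$. □

### B.5 Proof of Theorem 3.4

*Proof.* Suppose the method is also $\theta$-predictable. Let $kB_{J,m}$ be the predicted value of $f^\star$ on $I_{J,m}$. On $\mathcal E$, whenever this prediction is accurate in run $(J,m)$, Lemma B.3 gives

$$|B_{J,m}-b_J|\le0.005+124\ell\sigma=0.00624. \tag{6}$$

In particular, $B_{1,1}<-4/7$ and $B_{1,M}>4/7$.

**Adjacent instances.** Run $(J,m)$ is an attack on both $I_{J,m}$ and $I_{J,m+1}$. Both predictions are accurate with probability at least $1/3$, so

$$|B_{J,m+1}-B_{J,m}|\le0.01. \tag{7}$$

**Adjacent depths.** Let $J<k$. Since $1/4+1/3+1/3<1$, some seed in $\mathcal E$ makes the predictions accurate in both runs $(J,m)$ and $(J+1,m)$. The $J$-truncations of these runs have identical gradients, because every layer after $J$ contributes the gradient $-10u_0$. By Lemma B.2, the runs have the same $b_J$. Lemma B.3 and (6) now give

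$$|B_{J+1,m}-V(B_{J,m})|\le\tfrac{11}4(0.00624)+61\sigma\le0.02. \tag{8}$$

**Counting oscillations.** A *crossing* of row $J$ is an interval of indices $m$ with $B_{J,m}\le-4/7$ at one end and $B_{J,m}\ge4/7$ at the other. By (7), it contains three indices whose values are within $0.01$ of $-4/7$, $0$ and $4/7$, in this order or its reverse.

We have $V(V(\pm4/7))=-1$ and $V(V(0))=3/4$. Applying (8) twice shows that the values of row $J+2$ at those indices are within $0.09$ of $-1$, $3/4$ and $-1$. So each crossing of row $J$ contains two crossings of row $J+2$ with disjoint interiors.

Row $1$ has a crossing, and therefore row $k-1$ has $2^{k/2-1}$ crossings with disjoint interiors. This contradicts (4). □

## C PROOFS AND DERIVATIONS FOR SECTION 4

We use units with $D=\varepsilon=1$. On the unit ball, the honest gradients have norm at most $2\kappa$. If every objective decreases by at least some amount, then so does $U$.

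### C.1 Proof of Theorem 4.1: Safety and Efficiency

Within a phase we work with the scaled objectives. They are $\kappa$-smooth, and their gradient errors are at most $\rho$.

**Safety.** When the algorithm moves, $\Phi<a\le1/10$. Hence $\|v\|\le\|w\|+1\le3\Lambda$ and $\langle\hat g_s,v\rangle\ge\log10>2$ for every $s$. Smoothness gives

$$f_s(x-\rho v)\le f_s(x)-\rho\big(2-3\Lambda\rho-\tfrac92\kappa\Lambda^2\rho\big)\le f_s(x)-\rho. \tag{9}$$

In particular, all iterates lie in the unit ball.

**Efficiency.** In the original scale $U(0)\le\kappa$. It therefore suffices to show that a phase starting with scaled gap at most $2$ ends with scaled gap at most $1$.

Suppose it does not. By (9), the durations $\tau$ of its legs sum to at most $1$. Moreover, some $y$ in the unit ball satisfies $f_s(y)\le f_s(x)-1$ for every $s$ and every iterate $x$ of the phase.

Put $v^*(x)=\Lambda(x-y)$, so that $\|v^*(x)\|\le2\Lambda$. Convexity gives $\langle\hat g_s,v^*(x)\rangle\ge\Lambda(1-2\rho)\ge\Lambda-1$. Consequently,

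$$\sum_se^{-\langle\hat g_s,v^*(x)\rangle}\le\frac e{4\kappa}\le\frac a2.$$

Consider a leg from $(x,w)$ to $(x',w')$ of duration $\tau$. At its end, $\Phi\ge a-\tau$. The objective in (2) is $1$-strongly convex, and projection does not increase the distance to $v^*(x')$. Therefore

$$\tfrac12\|w'-v^*(x')\|^2\le\tfrac12\|w-v^*(x')\|^2+\tfrac a2-(a-\tau).$$

Since $\|v^*(x')-v^*(x)\|\le3\Lambda^2\tau$, replacing $x'$ by $x$ on the right costs at most $12\Lambda^3\tau$. Summing over the $n$ legs of the phase gives

$$na/2\le2\Lambda^2+1+12\Lambda^3\le15\Lambda^3.$$

This contradicts $n\ge31\Lambda^3/a$.

### C.2 Proof of Theorem 4.1: Predictability

**Derivatives of the subproblem.** Let $\nu_s=e^{-\langle g_s,v\rangle}$, so that $\sum_s\nu_s\le\Phi$. The optimality condition for (2) is $v-w=\sum_s\nu_sg_s$, and $v$ is smooth in $(G,w)$ by the implicit function theorem. With $A=[\sqrt{\nu_s}\,g_s]_s$, differentiation along any curve of data gives

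$$(I+AA^\top)\dot v=\dot w+\sum_s\nu_s\dot g_s-A\big[\sqrt{\nu_s}\langle\dot g_s,v\rangle\big]_s.$$

Using $\|(I+AA^\top)^{-1}A\|\le1/2$ and the envelope theorem, we obtain

$$\|\dot v\|\le\|\dot w\|+\sum_s\nu_s\|\dot g_s\|+\frac12\Big(\sum_s\nu_s\langle\dot g_s,v\rangle^2\Big)^{1/2},\qquad\dot\Phi=\langle w-v,\dot w\rangle-\sum_s\nu_s\langle\dot g_s,v\rangle. \tag{10}$$

Write $O^*(\cdot)$ for bounds up to a fixed power of $S\kappa$. For $\|w\|\le2\Lambda$, testing $v=0$ gives $\Phi\le2\Lambda^2+S$, and $\|v\|\le2\Lambda+\sqrt{2\Phi}$. By (10), both $v$ and $\Phi$ are $O^*(1)$-Lipschitz in $(G,w)$.

**The exact flow.** Mollify the objectives at scale $\rho/\kappa$. The resulting $C^\infty$ functions have Hessians $0\preceq H_s\preceq\kappa I$, and their gradients are within $\rho$ of the true ones. Fix $w$ with $\|w\|\le2\Lambda$. Write $v(x)$ and $\Phi(x)$ for (2) evaluated at these gradients. The field $v$ is bounded and smooth, so $\dot x=-v(x)$ has a global flow $X_\tau$.

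**Lemma C.1 (Sensitivity within a leg).** *$\Phi$ is nondecreasing along the flow. If $0\le\tau\le2a$ and $\Phi(X_\tau(x))\le2a$, then $\|\nabla X_\tau(x)\|\le e^5$.*

*Proof.* Along the flow, $\dot g_s=-H_sv$, so (10) gives

$$\dot\Phi=\sum_s\nu_s\,v^\top H_sv\ge0.$$

For a unit vector $\xi$, positive semidefiniteness gives $(\xi^\top H_sv)^2\le\kappa\,v^\top H_sv$. Applying (10) with $\dot g_s=H_s\xi$ yields

$$\|\nabla v\|\le\kappa\Phi+\tfrac12\sqrt{\kappa\dot\Phi}.$$

Along the trajectory, $0\le\Phi\le2a$ and $\int\dot\Phi\le2a$. Grönwall's inequality and Cauchy–Schwarz give

$$\log\|\nabla X_\tau(x)\|\le\kappa(2a)^2+\tfrac12\sqrt{\kappa(2a)^2}=5.\qquad\square$$

**Lemma C.2 (Amplification per leg).** *Suppose two runs begin a leg with states $(x,w)$ that differ by at most $\omega$, where $\rho\le\omega\le\sqrt\rho$. Then their states at the end of the leg differ by $O^*(\omega)$.*

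*Proof.* Define the flow using the first run's $w$, and let $x_0$ be that run's starting point. Interpolate either run linearly in its elapsed time, obtaining a path $x(\tau)$ of duration at most $a+\rho\le2a$.

The Lipschitz bounds give $\|\dot x+v(x)\|=O^*(\omega)$ almost everywhere. They also show that each computed value of $\Phi$ is within $O^*(\omega)$ of $\Phi(x(\tau))$, both at the query point and throughout any step taken from it. So $\Phi(x(\tau))\le3a/2$ at every positive time of the leg.

**Tracking.** Fix such a time $\tau$. Form a curve from $x(\tau)$ to $X_\tau(x_0)$ in two parts. First follow $X_{\tau-t}(x(t))$ as $t$ decreases from $\tau$ to $0$. Its derivative is

$$\nabla X_{\tau-t}(x(t))\,[\dot x(t)+v(x(t))].$$

Then follow the image under $X_\tau$ of the segment from $x(0)$ to $x_0$.

As long as $\Phi\le2a$ on this curve, Lemma C.1 bounds the length traversed by $O^*(\omega)$. The function $\Phi$ starts at no more than $3a/2$ and is $O^*(1)$-Lipschitz. Since $\omega\le\sqrt\rho$, it never reaches $2a$. Thus both runs satisfy, throughout their legs,

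$$\|x(\tau)-X_\tau(x_0)\|=O^*(\omega). \tag{11}$$

At $\tau=0$ this is immediate.

**Stopping times.** The function $\psi(\tau)=\Phi(X_\tau(x_0))+\tau$ has derivative at least $1$. Suppose the two durations are $\tau_1<\tau_2$. The stopping rule and (11) give

$$\psi(\tau_1)\ge a-O^*(\omega),\qquad\psi(\tau_2-\rho)\le a+O^*(\omega).$$

Both durations are multiples of $\rho$, so $\tau_2-\rho\ge\tau_1$. It follows that $\tau_2-\tau_1=O^*(\omega)$. By (11) and boundedness of $v$, the endpoints differ by $O^*(\omega)$. So do the new reference directions, because $v$ and the projection are Lipschitz. □

**Completion of the proof.** There are $O(\sqrt\kappa\Lambda^4)$ legs in total. Start with $\omega=\rho$ and apply Lemma C.2 repeatedly. Each leg multiplies the bound by $e^{O(\Lambda)}$, with an implied constant independent of $C$, and resetting $w$ does not increase it. For large $C$, the bound therefore stays below

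$$e^{O(\sqrt\kappa\Lambda^5)}\rho\le\sqrt\rho.$$

The final losses under any two attacks differ by at most $2\kappa\sqrt\rho\le1$, which gives predictability. Each leg uses at most $a/\rho+2$ rounds, so the total is at most $\rho^{-2}$. □

### C.3 Proof of Theorem 4.2

*Proof.* **Safety and efficiency.** The rounding error has operator norm at most $Sh$. Hence $0\prec Q-\widehat G^\top\widehat G\preceq I/100$. Let $v=\widehat G\lambda$. Optimality on the simplex gives $(Q\lambda)_s\ge m$, so

$$\langle\hat g_s,v\rangle\ge m-\tfrac1{100},\qquad\|v\|^2\le m,\qquad U(x)\le2(\sqrt m+\rho).$$

If $m\le1/8$, then $U(x)\le1$. Otherwise $\langle\nabla f_s(x),v\rangle\ge0.89m$ and $U(x)\le2.1\sqrt m$. By smoothness, the step decreases every objective by at least

$$\frac{0.39m}\kappa\ge\max\Big\{\frac{U(x)^2}{12\kappa},\ \frac1{24\kappa}\Big\}.$$

The first term gives $U\le1$ after $\lceil12\kappa\rceil$ steps. The second allows at most $24\kappa$ further steps.

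**Invariance of the weights.** Consider the exact-gradient run $\bar x^t$. The shift $\xi_t$ is independent of $\bar x^t$. So each entry of its Gram matrix lies within $205\kappa^2\rho$ of the grid with probability at most $410\kappa^2\rho/h$. A union bound over $40\kappa$ rounds and $S^2$ entries shows that this never happens, except with probability $C(S\kappa)^3\rho$.

Fix such a seed and any attack, and suppose the two runs have used the same matrices $Q$ before round $t$. A gradient step of size $1/\kappa$ on the convex $\kappa$-smooth function $\sum_s\lambda_sf_s$ is nonexpansive. Each round adds an error of at most $\rho/\kappa$, so $\|x^t-\bar x^t\|\le40\rho$.

The gradient columns at round $t$ then differ by at most $41\kappa\rho$, and the Gram entries by at most $205\kappa^2\rho$. They round to the same matrix. By induction, all weights and the stopping round agree. □

### C.4 Proof of Proposition 4.3

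*Proof.* Let $\rho=1/(C\kappa^2\log2S)$ and $\beta=4\log2S$. Define

$$h(x)=\max_s[f_s(x)-f_s(0)],\qquad H(x)=\frac1\beta\log\sum_se^{\beta[f_s(x)-f_s(0)]}.$$

Then $h\le H\le h+1/4$ and $U\le h-\min h$. The minimum of $h$ is nonpositive and is attained in the unit ball. On that ball, $H$ is convex and $L'$-smooth with $L'=\kappa+4\beta\kappa^2$. Exact projected gradient descent with step $1/L'$ therefore reaches, in $\lceil2L'\rceil$ steps, a point $\bar x$ with $h(\bar x)\le\min h+1/2$.

Without a safety requirement, the server can broadcast points along the segment $[0,x]$. A fine Riemann sum then estimates each $f_s(x)-f_s(0)$ within $2\rho$, and hence $\nabla H(x)$ within $9\beta\kappa\rho$.

The exact projected step is nonexpansive on the ball, so the inexact run ends within $27\beta\kappa\rho$ of $\bar x$. Its losses differ from $F(\bar x)$ by at most $54\beta\kappa^2\rho\le1/2$. This gives predictability and $h(x^T)\le\min h+1\le1$, which proves the other two claims. □
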